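# The Price of Being Both Adaptive and Safe in High-Dimensional Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy black-box optimization in $d$ dimensions when no evaluation may violate an unknown Lipschitz constraint, and the problem varies only along $k$ unknown directions, with $k$ itself unknown. Adapting to $k$ without safety costs nothing in $d$, and neither does safety when $k$ is known. We show that the two together have a price, and we determine it up to logarithmic factors. To compete to accuracy $\epsilon$ with all points reachable at safety margin $\gamma$, for a $\nu$-smooth objective,
$$\sqrt d+\gamma^{-(k+2)}+\epsilon^{-(2+k/\nu)}$$
evaluations are necessary and sufficient. The exponent of $d$ becomes $k/(2k+1)$ when the relevant directions are coordinates of a box, and $2/5$ for strongly convex objectives with a safe level set. One algorithm attains all three rates and is safe for every Lipschitz constraint, whether or not it is low-dimensional. It moves along random spheres, where concentration of measure permits steps about $\sqrt d$ times longer than a Lipschitz certificate allows. Methods confined to certified steps provably cannot attain the additive rate.

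## 1 Introduction

Tuning a physical machine by trial and error is a noisy optimization problem with two recurring features. Some settings damage the machine and must never be tried. Also, the controls are redundant, so performance depends on far fewer directions than there are parameters. Motivated by a free electron laser, Kirschner et al. (2019) addressed both features with LineBO, which solves a sequence of problems on lines through the current best point. With random lines, the exponent of its global rate depends only on the effective dimension, which need not be known. With SafeOpt (Sui et al., 2015) as the line solver, it is safe.

These two properties were established separately. The safe variant has no convergence rate, and its authors point out that it fails on a U-shaped safe set. This leaves the main question open. Can a safe method find the best reachable point at a cost governed by the effective dimension, without being told that dimension?

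There is a real conflict. A random step must have length about $\sqrt d$ to move a unit distance in a relevant direction. Such a step is harmless if the constraint is low-dimensional. A safe method cannot presume this, and the Lipschitz condition certifies only steps of constant length. This suggests that safety slows all movement by a factor $\sqrt d$.

We show that the slowdown is unavoidable in just one direction. After a Gaussian embedding of a few coefficients into $\mathbb R^d$, *every* Lipschitz function varies at a dimension-free rate as long as the norm of the coefficient vector stays fixed. An algorithm can therefore walk out slowly once and then search on a sphere at full speed.

### 1.1 Contributions

- We give a safe algorithm, SphereOpt, that competes with the whole reachable safe set, whatever its shape, after $\sqrt d+N$ evaluations. Here $N=\gamma^{-(k+2)}+\epsilon^{-(2+k/\nu)}$, and we omit logarithms and constants independent of $d,\gamma,\epsilon$. All three terms are necessary (Theorem 1).
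- On a box with $k$ relevant coordinates, the cost is $N+(Nd^k)^{1/(2k+1)}$. This is optimal whenever the accuracy term dominates $N$ (Theorem 2).
- For smooth, strongly convex objectives with a safe level set, the optimal cost is $d^{2/5}+\epsilon^{-2}$ (Theorem 3).
- The dependence on $d$ disappears if either safety or adaptivity is dropped (Proposition 1). Methods that take only Lipschitz-certified steps need $\sqrt d\cdot\epsilon^{-(k-1)/\nu}$ evaluations, which can be almost the square of the optimum (Proposition 2).

### 1.2 Related Work

SafeOpt and its successors (Sui et al., 2015, 2018; Bottero et al., 2022) enlarge a set of points that confidence bounds certify as safe. Fiedler et al. (2024) argue that safety should rest on a Lipschitz bound rather than a kernel norm bound, and we follow this choice. Usmanova et al. (2024) obtain safe local convergence with log barriers, at a cost polynomial in $d$. Wei et al. (2024) optimize within a given isometric embedding and control per-step violation probabilities under a Gaussian process prior. The closest work is LineBO, whose local bound corresponds to about $d^3/\epsilon^2$ evaluations for the squared exponential kernel. We know of no earlier safe method with a global guarantee at a cost sublinear in $d$, and of no lower bound on the cost of safe adaptation to the effective dimension.

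Without safety, Gaussian embeddings give dimension-free guarantees (Wang et al., 2016; Cartis et al., 2023), and the embedding dimension can be increased when $k$ is unknown (Papenmeier et al., 2022; Qian et al., 2026). Li et al. (2017) optimize over random subsets of coordinates. We use both devices. The terms $\epsilon^{-(2+k/\nu)}$ and $\epsilon^{-2}$ are the familiar unconstrained rates, and our proofs of these two terms are standard (Scarlett et al., 2017; Shamir, 2013).

Our concentration lemma adapts an argument of Schechtman (2006) from the study of Dvoretzky's theorem; see also Vershynin (2018, Section 11.1). Moves along Gaussian ellipses are familiar from sampling (Murray et al., 2010; Cotter et al., 2013). Their use as a safety guarantee appears to be new.

## 2 Problem Statement

We minimize $f:\mathcal X\to\mathbb R$ subject to $g(x)\le0$, where $\mathcal X$ is $\mathbb R^d$ or the box $[-R,R]^d$. An evaluation at $x$ returns $f(x)+\xi$ and $g(x)+\xi'$. The noise pairs are i.i.d., with centered 1-sub-Gaussian components. After $T$ evaluations $x_1,\dots,x_T$, the algorithm recommends a point $\hat x_T$. Norms are Euclidean or operator norms.

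**Assumption 1 (Lipschitz constraint).** The function $g$ is 1-Lipschitz and $g(0)\le-1$.

A known Lipschitz constant and a known initial margin can always be normalized in this way. A different fixed noise level changes only constants.

**Definition 1 (Safety).** An algorithm is *$\delta$-safe* if, for every $f$ and every $g$ satisfying Assumption 1, with probability at least $1-\delta$ all its evaluations and recommendations satisfy $g\le0$.

The next assumption is used only for convergence. Safety must hold without it.

**Assumption 2 (Effective dimension).** There is a $k\times d$ matrix $U$ with orthonormal rows such that $f(x)=F(Ux)$ and $g(x)=G(Ux)$. The function $F$ has Hölder $C^\nu(\mathbb R^k)$ norm at most $B$, where $\nu>0$.

For integer $\nu$, the derivatives of order $\nu-1$ are required to be Lipschitz. For non-integer $\nu$, the class contains a ball of the Matérn-$\nu$ RKHS on $\mathbb R^k$.

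Fix $R\ge5$ and $\gamma,\epsilon\in(0,1]$. Let $\mathcal X_R$ be the closed ball of radius $R$ if $\mathcal X=\mathbb R^d$, and the whole box otherwise. The *reachable set* $\mathcal S_\gamma$ is the connected component of $0$ in $\{x\in\mathcal X_R:g(x)\le-\gamma\}$. Put
$$f^*_\gamma=\min_{x\in\mathcal S_\gamma}f(x),\qquad N=\gamma^{-(k+2)}+\epsilon^{-(2+k/\nu)}.$$

We write $\tilde O(X)$ for $CX\log^c(T/\delta)$ with absolute constants $C,c$, and $\tilde O_*(X)$ if they may depend on $k,R,\nu,B$. Throughout, $\delta\le1/2$.

In lower bounds, an algorithm *solves* a class in time $T$ if it is $0.01$-safe and, on each instance with independent standard Gaussian noise, attains the stated accuracy with probability at least $0.9$. It may be randomized and tuned to all parameters of the class.

## 3 Safe Optimization on Random Spheres

Let $A$ be a $d\times m$ matrix with independent standard Gaussian entries, and let $\mathbb S_t=\{y\in\mathbb R^m:\|y\|=t\}$. The map $y\mapsto g(Ay)$ can have slope about $\sqrt d$, as $g(x)=\|x\|-1$ shows. Along a sphere, its increments do not depend on $d$.

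**Lemma 1 (Spherical steps).** *Let $g:\mathbb R^d\to\mathbb R$ be 1-Lipschitz, $0<h\le t$ and $\ell\ge2$. With probability at least $1-e^{-\ell}$, all $y,y'\in\mathbb S_t$ with $\|y-y'\|\le h$ satisfy*
$$|g(Ay)-g(Ay')|\le27h\sqrt{m\log(3t/h)+\ell}.\tag{1}$$

The bound is uniform, so the points may be chosen after looking at the data. Let $h(t,m,\gamma)$ be the largest $h\le t$ for which the right side of (1) is at most $\gamma$. Then $h\le\gamma/(27\sqrt m)$. Also, $t/h$ is at most $1+t\sqrt m/\gamma$, up to a factor polynomial in $\ell$ and $\log(2+tm/\gamma)$.

### 3.1 Safe Moves

A *$\gamma$-test* averages $\lceil8\ell/\gamma^2\rceil$ observations of $g$ at one point, and passes if the mean is at most $-3\gamma/2$. If the mean is accurate to $\gamma/2$, then passing implies $g\le-\gamma$, and $g\le-2\gamma$ implies passing. We use four routines.

- A **straight walk** follows a segment in $\mathcal X$ with steps of length at most $1/4$.
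- An **arc walk** follows a great circle of $\mathbb S_t$ with steps at most $h(t,m,1/4)$, evaluating at $Ay$. Both walks run a $1/4$-test at every point and abort the current trial if one fails.
- **Explore**$(y,\gamma)$ sets $t=\|y\|$ and $h=h(t,m,\gamma)$, and takes a maximal $h/2$-separated subset of $\mathbb S_t$ containing $y$. It runs a $\gamma$-test at $y$, and then once at every net point within $h$ of a point that has passed. Its *cleared set* $\mathcal C$ consists of all points of $\mathbb S_t$ within $h$ of a passed point.
- **Fit** approximates the objective on $\mathcal C$ by piecewise polynomial interpolation, evaluating only in $\mathcal C$, and returns the minimizer of the fit (Appendix A.2).

### 3.2 Trials

A *trial* uses fresh randomness and guessed parameters, and returns a candidate point unless it aborts. There is one type for each of our three settings.

In the first, a ray from the origin may hit the constraint before the sphere is large enough. We therefore grow the radius in shells, and look for a point of large margin on each shell before continuing.

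> **Algorithm 1: Global trial** (parameters $k,t,\gamma_1$ and those of Fit)
>
> 1. Set $m=k+1$, $J=\lceil32t\sqrt m\rceil$, $\gamma_0=1/(8J)$, $t_j=jt/J$ and $y_0=0$. Draw $A$.
> 2. For $j=1,\dots,J$:
>    - Let $y_j'$ be $y_{j-1}$ rescaled to norm $t_j$, with $y_1'=t_1e_1$. Walk straight from $Ay_{j-1}$ to $Ay_j'$.
>    - Run Explore$(y_j',\gamma_0)$. Let $y_j$ be the passed point with the smallest mean of $g$, and abort if there is none.
> 3. Run Explore$(y_J,\gamma_1)$ and then Fit.

On a box it is cheaper to move only a fraction $p\le1/2$ of the coordinates. Let $\lambda$ be the upper $p$-quantile of the standard Gaussian law. Let $\psi$ be the function that is $0$ below $\lambda-1/(\lambda+1)$, is $1$ above $\lambda$, and is linear in between. Define $\Phi:\mathbb R^d\times\mathbb R^d\to[-R,R]^d$ by
$$\Phi(a,b)_i=\psi(a_i)\,R\sin(b_i/R).$$
This map is 1-Lipschitz in $b$ and $R(\lambda+1)$-Lipschitz in $a$. By Lemma 1 we can therefore also exchange the set of moving coordinates at little cost.

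> **Algorithm 2: Box trial** (parameters $k,t,p,\gamma_1$ and those of Fit)
>
> 1. Set $m=k+1$. Draw $A$ and independent standard Gaussian vectors $a_0,a_1,\dots\in\mathbb R^d$. Put $b=tAe_m$. Walk straight from $0$ to $\Phi(a_0,b)$.
> 2. For $j=1,\dots,p^{-k}$:
>    - Take an arc walk along $\Phi(a_0\cos\theta+a_j\sin\theta,b)$, $0\le\theta\le\pi/2$, with angular steps at most $h\big(1,2,\tfrac1{4R(\lambda+1)}\big)$.
>    - Run Explore$(te_m,\gamma_1)$ and Fit, evaluating at $\Phi(a_j,Ay)$ in place of $Ay$.
> 3. Return the point with the smallest fitted value.

The local trial is gradient descent along random lines. It probes each line at the two points where the line meets the sphere.

> **Algorithm 3: Local trial** (parameters $t\le1,\eta,K$)
>
> 1. Set $m=K+2$, with basis $e_0,\dots,e_{K+1}$, and $w_1=0$. Draw $A$. Walk straight from $0$ to $tAe_0$.
> 2. For $i=1,\dots,K+1$:
>    - Abort if $\|w_i\|>t/2$. Put $s_i=(t^2-\|w_i\|^2)^{1/2}$ and $y_i^\pm=w_i\pm s_ie_i$.
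>    - Take arc walks from $te_0$ to $y_i^+$ and to $y_i^-$. If $i=K+1$, return $Ay_i^+$.
>    - Let $\bar f^\pm$ be the mean of $t^{-2}$ observations of $f$ at $Ay_i^\pm$. Set $D_i=(\bar f^+-\bar f^-)/(2s_i)$ and $w_{i+1}=w_i-\eta D_ie_i$.

A trial is safe even if its parameters are wrong. **SphereOpt** runs trials for a grid of parameters in epochs of doubling length, and recommends the candidate with the smallest upper confidence bound on $f$ (Appendix A.3). Its only inputs are $\mathcal X$ and $\delta$.

## 4 Convergence Analysis

All proofs are in the appendix.

### 4.1 Global Convergence and Subspace Adaptation

**Theorem 1.** *SphereOpt is $\delta$-safe on either domain. Let $\mathcal X=\mathbb R^d$ and let Assumptions 1 and 2 hold.*

*(a) With probability at least $1-\delta$, SphereOpt satisfies $f(\hat x_T)\le f_\gamma^*+\epsilon$, provided that*
$$T\ge\tilde O\big(R\sqrt{kd}\big)+\tilde O_*(N).$$

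*(b) There are an absolute $c_0>0$ and $c=c(k,R,\nu,B)>0$ such that, for $\epsilon,\gamma\le c$, solving this class requires*
$$T\ge c_0R\sqrt{d/\log(Rd)}+cN.$$

The term containing $d$ does not grow with the accuracy or the margin, apart from logarithms, and it is not exponential in $k$. Once it has been paid, the rate is the optimal one for a $k$-dimensional problem. No convexity of the safe set is needed.

### 4.2 Irrelevant Coordinates

The subspace benchmarks of Kirschner et al. (2019) add dummy coordinates to a function on a box. Here the price is smaller and depends on $k$.

**Theorem 2.** *Let $\mathcal X=[-R,R]^d$. Let Assumptions 1 and 2 hold, with the rows of $U$ being coordinate vectors.*

*(a) With probability at least $1-\delta$, SphereOpt satisfies $f(\hat x_T)\le f_\gamma^*+\epsilon$, provided that*
$$T\ge\tilde O_*\big(N+(Nd^k)^{1/(2k+1)}\big).$$

*(b) For some $c=c(k,R,\nu,B)>0$ and all $\epsilon,\gamma\le c$, solving this class requires*
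$$T\ge cN+c\big(\epsilon^{-(2+k/\nu)}d^k\big)^{1/(2k+1)}.$$

At fixed accuracy, one relevant coordinate thus costs $d^{1/3}$, and the exponent increases to $1/2$ with $k$.

### 4.3 Local Convergence

For local convergence we use the condition suggested by Kirschner et al. (2019), that the initial level set is safe. The constraint need not be low-dimensional here.

**Assumption 3.** We have $f(x)=F(Ux)$, with $U$ as in Assumption 2. The function $F$ is convex and $\beta$-smooth on $\mathbb R^k$, is $\alpha$-strongly convex on $\{F\le F(0)+1\}$, and satisfies $F(0)-\min F\le\Delta$. Moreover, $g\le-1$ on $\{f\le f(0)\}$.

**Theorem 3.** *Let $\mathcal X=\mathbb R^d$ and let Assumptions 1 and 3 hold.*

*(a) With probability at least $1-\delta$, SphereOpt satisfies $f(\hat x_T)\le\min f+\epsilon$, provided that*
$$T\ge\mathrm{poly}(k,\alpha^{-1},\beta,\Delta)\cdot\tilde O\big(d^{2/5}+\epsilon^{-2}\big).$$

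*(b) Already for $k=1$, $\alpha=\Delta=1/2$, $\beta=3/2$ and $\epsilon\le1/8$, solving this class requires $T\ge c_0(d^{2/5}+\epsilon^{-2})$.*

The exponent has a short explanation. Finite differences with $T$ noisy samples need perturbations of size $T^{-1/4}$ in the relevant directions. These have length $T^{-1/4}\sqrt d$ in $\mathbb R^d$, and a safe method can travel only a distance of order $T$. The two lengths agree at $T=d^{2/5}$.

### 4.4 The Source of the Price

**Proposition 1.** *If safety is not required, the terms containing $d$ can be removed from Theorems 1(a) and 3(a). If safety is required only for constraints of effective dimension at most a known $\bar d$, where $k\le\bar d\le d$, then a variant of SphereOpt attains these bounds with $\bar d$ in place of $d$. The lower bounds then also hold with $\bar d$.*

The Lipschitz rule of SafeOpt, applied at an evaluated point $x$, admits $x'$ only if $\|x'-x\|$ is at most a lower confidence bound on $-g(x)$. Accordingly, call an algorithm *certified* if, whenever $g\equiv-1$, with probability at least $0.98$ each evaluation and recommendation lies within distance 1 of the origin or of an earlier evaluation.

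**Proposition 2.** *For some $c=c(k,R,\nu,B)>0$ and all $\epsilon\le c$, a certified algorithm that solves the class of Theorem 1 needs $T\ge c\sqrt d\,\epsilon^{-(k-1)/\nu}$.*

For example, take $\nu=1$, fixed $\gamma$ and $\sqrt d=\epsilon^{-(k+2)}$. Up to logarithms, SphereOpt uses $\epsilon^{-(k+2)}$ evaluations. A certified method needs $\epsilon^{-(2k+1)}$, whatever its directions or acquisition function.

## 5 Practical Considerations

**Bounded domains.** Theorem 1(a) extends to every closed convex domain containing $[-W,W]^d$, where $W=20R\sqrt k\,\big(\sqrt{k+1}+\sqrt{2\log(10d)}\big)$. Compose $f$ and $g$ with the projection onto the domain, which preserves Assumption 1. With probability at least $0.9$, all rows of $A$ have norm at most $\sqrt m+\sqrt{2\log(10d)}$. The trial analyzed in Appendix B.1 then never leaves this box.

**Limitations.** The results are theoretical. We have not optimized constants or logarithms, and those multiplying $N$ grow at least exponentially in $k$. The lower bounds concern safety under a Lipschitz assumption. Their $d$-dependent terms persist if safety is required only for convex Lipschitz constraints, but a trusted kernel model could remove them. We leave open the box rate when the margin term dominates $N$, and the local rate when the constraint is active at the optimum.

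## 6 Conclusion

Safe optimization can adapt to an unknown effective dimension, at a price of order $d^{1/2}$, $d^{k/(2k+1)}$ or $d^{2/5}$ depending on the setting. The price comes from the need to move away from the starting point slowly. On a random sphere this restriction disappears, so for a general subspace the ambient dimension enters only through an additive term.

## A The Building Blocks

### A.1 Proof of Lemma 1

Fix $y\neq y'$ in $\mathbb S_t$, and put $u=(y+y')/2$ and $v=(y-y')/2$. Since $\|y\|=\|y'\|$, we have $u\perp v$, so $Au$ and $Av$ are independent. Given $Au=a$, the difference $g(Ay)-g(Ay')$ has the law of
$$g(a+\|v\|Z)-g(a-\|v\|Z),\qquad Z\sim\mathcal N(0,I_d).$$
This function of $Z$ is odd, hence centered, and it is $\|y-y'\|$-Lipschitz. Gaussian concentration gives, for every $s>0$,
$$\mathbb P\big(|g(Ay)-g(Ay')|>\sqrt{2s}\,\|y-y'\|\big)\le2e^{-s}.\tag{2}$$

For $j\ge0$, let $h_j=2^{-j}h$, and let $\mathcal N_j$ be an $h_j$-net of $\mathbb S_t$ with at most $(3t/h_j)^m$ points. Put $\mathcal N_{-1}=\mathcal N_0$ and
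$$\ell_j=2m\log(3t/h_j)+\ell+(j+2)\log2.$$
Apply (2) with $s=\ell_j$ to every pair in $\mathcal N_j\times\mathcal N_{j-1}$. The total failure probability is at most $\sum_{j\ge0}2^{-j-1}e^{-\ell}=e^{-\ell}$.

Now let $\|y-y'\|\le h$. Their nearest points in $\mathcal N_0$ are within $3h$ of each other. For each of $y,y'$, the nearest points in $\mathcal N_j$ and $\mathcal N_{j-1}$ are within $3h_j$ of each other. We have $\ell_j\le(j+1)\ell_0$, and $\sum_{j\ge1}2^{-j}\sqrt{j+1}\le\sqrt3$ by Jensen's inequality. Telescoping gives
$$|g(Ay)-g(Ay')|\le3h\sqrt{2\ell_0}\,(1+2\sqrt3).$$
Since $\ell_0\le2(m\log(3t/h)+\ell)$, this proves (1). ∎

### A.2 Explore and Fit

Call a run *good* if every empirical mean of $n$ observations is accurate to $\sqrt{2\ell/n}$, and (1) holds for every sphere and step size used. In the box trial, (1) is applied to $g(\Phi(\cdot,b))/(R(\lambda+1))$ with the matrix $(a_0,a_j)$, and to $g(\Phi(a_j,\cdot))$ with the matrix $A$. In each case the matrix is independent of the function.

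On a good run, all evaluations and candidates are safe. Indeed, each is the origin, an earlier point, or one permitted step from a passed point. A permitted step changes $g$ by at most the margin that the test established.

**Lemma 2.** *Let $m=k+1$. Explore$(y,\gamma)$ runs at most $2m(1+4t/h)^k$ tests. Suppose that the run is good, and that $\Gamma\subset\mathbb S_t$ is connected, contains $y$, and satisfies $g(A\,\cdot)\le-3\gamma$ throughout. Then every point of $\Gamma$ is within $h/2$ of a passed point.*

*Proof.* The open balls of radius $h/4$ about the net points are disjoint and lie in the shell with radii $t\pm h/4$. Comparing volumes gives the count.

Let $V$ be the set of net points within $h/2$ of $\Gamma$. By (1), each has $g\le-2\gamma$, so it passes if tested. The closed balls of radius $h/2$ about $V$ cover $\Gamma$, and each of them meets $\Gamma$. As $\Gamma$ is connected, so is their intersection graph. Adjacent centers are within $h$ of each other and $y\in V$, so all of $V$ is tested. ∎

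Fit has parameters $q,r,n$. The map $\chi(w)=tw/\|w\|$ takes the boundary of $[-1,1]^m$ onto $\mathbb S_t$. Divide each of the $2m$ faces into $q^k$ equal closed cubes. For each cube, let $Q$ be its intersection with the compact set $\chi^{-1}(\mathcal C)$, and skip the cube if $Q$ is empty.

The restrictions to $Q$ of polynomials of degree at most $r$ form a space of dimension $s\le(r+1)^k$. Choose $s$ nodes in $Q$ that maximize the absolute determinant of the evaluation matrix of a basis. Average $n$ observations of $f$ at each node and interpolate. Return the point at which the interpolants, each on its own set $Q$, are smallest.

**Lemma 3.** *Suppose that $y\mapsto f(Ay)$ has $C^\nu$ norm at most $B'$. For suitable parameters, Fit uses $O(\ell\epsilon^{-(2+k/\nu)})$ evaluations, and on a good run each interpolant has error at most $\epsilon/4$ on its set $Q$. The constant depends only on $k,\nu,t,B'$.*

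*Proof.* Take $r=\lceil\nu\rceil$. By Taylor's theorem, $f(A\chi(\cdot))$ is within $Cq^{-\nu}$ of a polynomial of degree at most $r$ on each cube. By Cramer's rule and the choice of nodes, the Lagrange basis functions are bounded by 1 on $Q$. The error is therefore at most $(s+1)Cq^{-\nu}+s\sqrt{2\ell/n}$. Take powers of two $q=O(\epsilon^{-1/\nu})$ and $n=O(\ell\epsilon^{-2})$. ∎

Both lemmas hold unchanged with $\Phi(a_j,Ay)$ in place of $Ay$.

### A.3 The Schedule

Epoch $i=1,2,\dots$ has $2^i$ evaluations and uses $\ell=\log(8^{i+1}/\delta)$. A *configuration* consists of a trial type for the domain, its parameters, and a number of independent repetitions. The parameters $k,r$ range over $\{1,\dots,i\}$. All others range over the admissible powers of two in $[2^{-i},2^i]$. There are at most $3(2i+1)^8$ configurations.

Divide the epoch equally among the configurations, and each share equally among its repetitions, rounding down. Skip repetitions with fewer than two evaluations. A repetition aborts its trial if the trial exceeds half of its budget. Otherwise it uses the other half, say $n'$ evaluations, at the candidate. It records their mean plus $\sqrt{2\ell/n'}$ as an upper confidence bound on $f$.

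Unused evaluations are spent at the origin. The recommendation is the candidate with the smallest bound so far, or the origin if there is none.

**Lemma 4.** *SphereOpt is $\delta$-safe. Suppose that a trial available in the last epoch completed by time $T$ has the following property. There is an event of probability at least $\rho$, determined by the trial's own randomness, on which a good run ends within $n$ evaluations with a candidate of value at most $v$. If $T\ge\tilde O((n+\epsilon^{-2})/\rho)$, then $f(\hat x_T)\le v+\epsilon/2$ with probability at least $1-\delta$.*

*Proof.* Epoch $i$ contains at most $2^i$ trials and at most $2^i$ means. In each trial, the sequence of spheres and step sizes is fixed in advance. Each use begins with a test, so only the first $2^i$ uses matter. The epoch thus fails to be good with probability at most $(4^i+2\cdot2^i)e^{-\ell}\le2^{-i}\delta/4$. The whole run is good with probability at least $1-\delta/4$, which proves safety.

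The last completed epoch has $2^i>T/4$. Take the given trial with between $\rho^{-1}\log(2/\delta)$ and twice as many repetitions. With probability at least $1-\delta/2$, the event occurs in one of them. The condition on $T$ lets that repetition finish and gives $2\sqrt{2\ell/n'}\le\epsilon/2$. On a good run its confidence bound is at most $v+\epsilon/2$, and all confidence bounds are valid. ∎

In each application below, the assumed bound on $T$ also places the chosen parameters within the grid of that epoch.

## B Proofs of the Upper Bounds

We use two facts about standard Gaussian matrices.

- An $a\times b$ matrix has norm above $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001).
- The inverse of a $k\times k$ matrix has norm above $s\sqrt k$ with probability at most $2.35/s$ (Sankar et al., 2006).

We also use a *lifting property*. Let $M$ be a $k\times(k+1)$ matrix of rank $k$ whose kernel is spanned by $v$, and put $E_t=\{My:\|y\|\le t\}$. Then $M$ maps each closed hemisphere $\{y\in\mathbb S_t:\pm\langle y,v\rangle\ge0\}$ homeomorphically onto $E_t$. Hence, for $y\in\mathbb S_t$, every connected subset of $E_t$ containing $My$ is the image of a connected subset of $\mathbb S_t$ containing $y$.

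### B.1 Proof of Theorem 1(a)

Consider the global trial with the true $k$ and with $t\in[10R\sqrt k,20R\sqrt k]$. Let $\gamma_1$ be the largest power of two not exceeding $\min(\gamma/3,\gamma_0/4)$. The matrix $M=UA$ is standard Gaussian. Let $M'$ consist of its first $k$ columns. With probability at least $1-0.235-2e^{-4}>0.7$,
$$\|M'^{-1}\|\le10\sqrt k,\qquad\|M\|\le4\sqrt m,\qquad\|A\|\le4\sqrt{d+1}.$$
Assume these bounds and a good run. Then $E_t$ contains the ball of radius $R$. Note that $g(Ay)=G(My)$ and that $G$ is 1-Lipschitz.

We prove by induction that the trial reaches $y_j$, and that

1. $G(My_j)\le-1+2j\gamma_0$, which is at most $-3/4$;
2. a path in $E_{t_j}$ on which $G\le-3\gamma_0/4$ joins $0$ to $My_j$.

Both statements hold for $j=0$. For the inductive step,
$$\|My_j'-My_{j-1}\|\le4\sqrt m\,t/J\le1/8.$$
Thus $G\le-5/8$ on the segment between these points, and the straight walk succeeds.

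This segment lies in $E_{t_j}$. Lift it to a connected subset of $\mathbb S_{t_j}$ containing $y_j'$. The lift contains a point $y''$ with $My''=My_{j-1}$. By Lemma 2 and (1), some passed point has constraint value at most $G(My_{j-1})+\gamma_0$. The means are accurate to $\gamma_0/2$, so $G(My_j)\le G(My_{j-1})+2\gamma_0$. This proves statement 1.

A chain of passed points, with steps at most $h$, joins $y_j'$ to $y_j$. Their images under $M$ have $G\le-\gamma_0$, and consecutive images are within $4\sqrt m\,h\le\gamma_0/6$ of each other. Joining the images by segments in the convex set $E_{t_j}$, after the segment from $My_{j-1}$ to $My_j'$, extends the previous path. This proves statement 2.

The union of the final path and $U\mathcal S_\gamma$ is connected, lies in $E_t$, contains $My_J$, and has $G\le-3\gamma_1$. By lifting and Lemma 2, the last cleared set satisfies $M\mathcal C\supset U\mathcal S_\gamma$. By Lemma 3, the candidate has value at most $f_\gamma^*+\epsilon/2$.

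The straight walks have total length at most $\|A\|t$, so they cost $O(\ell(R\sqrt{kd}+J))$. The explorations on the shells cost $\tilde O_*(1)$. The last exploration costs $\tilde O_*(\gamma^{-(k+2)})$, and Fit costs $\tilde O_*(\epsilon^{-(2+k/\nu)})$. Lemma 4 completes the proof. ∎

### B.2 Proof of Theorem 2(a)

Consider the box trial with the true $k$, with $t\in[16Rk,32Rk]$ and $\gamma_1\in[\gamma/8,\gamma/4]$. Define $M,M'$ as above. The following four events are independent.

1. $\|Ub\|\le1/4$. This concerns the last column of $M$ and has probability at least $c(k,R)>0$.
2. $\|M'^{-1}\|\le10\sqrt k$ and $\|M'\|\le4\sqrt m$. This has probability at least $0.7$.
3. For some $1\le j\le p^{-k}$, all $k$ relevant coordinates of $a_j$ exceed $\lambda$. This has probability at least $1-1/e$.
4. At most $2epd$ coordinates have $\psi(a_{0,i})>0$. This has probability at least $1/2$.

For the last claim, the Gaussian hazard rate is at most $\lambda+1$ on $(-\infty,\lambda]$. Hence $\mathbb P(\psi(a_{0,i})>0)\le ep$, and Markov's inequality applies.

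Assume these events and a good run. Every point $x$ of the straight walk and of the arc walks has $\|Ux\|\le1/4$. Thus $g\le-3/4$ there, and all walks succeed.

For the index $j$ of event 3, we have $U\Phi(a_j,Ay)=R\sin(My/R)$ coordinatewise. Consider the union of the segment $[Ub,0]$ and the set $R\arcsin(U\mathcal S_\gamma/R)$. It is connected and lies in the ball of radius $\pi R\sqrt k/2$, which is contained in $E_t$. On its lift through $te_m$, the constraint is at most $-3\gamma_1$. By Lemma 2, the cleared set contains a point of value $f_\gamma^*$.

For every $j$, the function $y\mapsto f(\Phi(a_j,Ay))$ has $C^\nu$ norm bounded in terms of $k,R,\nu,B$. All fits are therefore accurate, and the candidate has value at most $f_\gamma^*+\epsilon/2$.

The straight walk has length at most $R\sqrt{2epd}$. Each arc costs $\tilde O_*(1)$, because $\lambda\le\sqrt{2\log(1/p)}$. The total cost is $\tilde O_*(\sqrt{pd}+p^{-k}N)$. Choose $p$ within a factor two of $\min\{1/2,(N^2/d)^{1/(2k+1)}\}$ and apply Lemma 4. ∎

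### B.3 Proof of Theorem 3(a)

In this proof $C,C_1,C_2$ are bounded by polynomials in $k,\alpha^{-1},\beta,\Delta$, and $C$ may change between lines. Let $t\le1/C_2$ be a power of two, and put $L=\log(1/t)$. Let $\eta$ be the largest power of two not exceeding $t^2/(C_1L)$. Let $K$ be the smallest power of two that is at least $2L/(\alpha\eta)$. We choose $C_1$ large and then $C_2$ large. In particular, $\eta\le t^2$ and $\eta K\le4L/\alpha$.

We first analyze the recursion as if all tests passed. Put $z_i=UAw_i$, $\zeta_i=UAe_i$ and $F^*=\min F$. Then
$$z_{i+1}=z_i-\eta D_i\zeta_i,$$
and $\zeta_i\sim\mathcal N(0,I_k)$ is independent of the earlier rounds. Let $\tau$ be the first $i\le K+1$ at which
$$\|w_i\|>t/2\qquad\text{or}\qquad F(z_i)>F(0)+\min(1,\alpha/32),$$
with $\tau=\infty$ if there is none.

*One round.* On $\{\tau>i\}$ we have $s_i\in[t/2,t]$ and $\|\nabla F(z_i)\|^2\le2\beta(\Delta+1)$. By smoothness, $D_i$ is the sum of $\langle\nabla F(z_i),\zeta_i\rangle$, an error of size at most $\beta t\|\zeta_i\|^2$, and centered noise of variance at most 2. Conditionally on the earlier rounds,
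$$\|\mathbb E[D_i\zeta_i]-\nabla F(z_i)\|\le Ct,\qquad\mathbb E[D_i^2(1+\|\zeta_i\|^2)]\le C.$$
Smoothness and Young's inequality now give
$$F(z_{i+1})\le F(z_i)-\tfrac\eta2\|\nabla F(z_i)\|^2+C\eta t^2+\mu_i+\tfrac\beta2\eta^2D_i^2\|\zeta_i\|^2.\tag{3}$$
Here $\mu_i$ is $-\eta D_i\langle\nabla F(z_i),\zeta_i\rangle$ minus its conditional mean. It is a martingale difference with conditional variance at most $C\eta^2$.

*The recursion rarely stops.* Put $\tau'=\min(\tau,K+1)$. Since $\|w_i\|^2=\eta^2\sum_{j<i}D_j^2$,
$$\mathbb E\|w_{\tau'}\|^2\le C\eta^2K\le t^2/64$$
for $C_1$ large. The first stopping condition therefore occurs with probability at most $1/16$.

Summing (3) over $i<\tau'$ gives
$$\mathbb E\,(F(z_{\tau'})-F(0))_+\le C(\eta Kt^2+\eta\sqrt K+\eta^2K)\le Ct.$$
By Markov's inequality, $\mathbb P(\tau<\infty)\le1/8$ for $C_2$ large.

*Accuracy.* Put $u_i=\mathbb E[(F(z_i)-F^*)\mathbf 1_{\tau>i}]$. On $\{\tau>i\}$, strong convexity gives $\|\nabla F(z_i)\|^2\ge2\alpha(F(z_i)-F^*)$. Hence (3) yields
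$$u_{i+1}\le(1-\alpha\eta)u_i+C\eta t^2,$$
and so $u_{K+1}\le Ct^2$. By smoothness,
$$f(Ay^+_{K+1})-F^*\le2(F(z_{K+1})-F^*)+\beta t^2\|\zeta_{K+1}\|^2.$$

We conclude that, with probability at least $1/2$, all of the following hold:

- $\tau=\infty$;
- the candidate has value at most $F^*+Ct^2$;
- $\|Ae_0\|\le3\sqrt d$;
- $t\|\zeta_i\|\le1/8$ for $0\le i\le K+1$.

Each item removes probability at most $1/8$. For the second and third this is Markov's inequality. For the last it follows from Gaussian tails, since $K\le Ct^{-3}$.

*The tests pass.* Work on this event, and let $\mathcal L=\{F\le F(0)\}$. If $z_i\notin\mathcal L$, let $z'$ be the last point of $\mathcal L$ on the segment from the minimizer to $z_i$. Strong convexity gives $F(z_i)\ge F(0)+\frac\alpha2\|z_i-z'\|^2$. Thus $z_i$ is within $1/4$ of $\mathcal L$. The same is true of the whole segment $[0,z_i]$, because $\mathcal L$ is convex and contains $0$.

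A point of the $i$th pair of arc walks has image
$$z_i\sin\theta+t\zeta_0\cos\theta\pm s_i\zeta_i\sin\theta$$
under $U$, which is within $1/2$ of $\mathcal L$. The images of the points of the straight walk are within $1/8$ of $0$. Every tested point is therefore within $1/2$ of $\{f\le f(0)\}$, and so has $g\le-1/2$. On a good run all tests pass.

*Cost.* Since $t^2K\le CL^2$, each arc walk costs $C\cdot\tilde O(1)$. The trial costs $\tilde O(t\sqrt d+Ct^{-4})$. Take $t$ within a factor two below $\min(d^{-1/10},\sqrt\epsilon/C_2)$. Then the candidate has value at most $F^*+\epsilon/2$, and Lemma 4 applies. ∎

### B.4 Proof of Proposition 1

In B.1 and B.3, the dimension $d$ enters only through the cost of the straight walks. Without safety, replace each straight walk by a jump to its endpoint, and take $t$ of order $\sqrt\epsilon/C_2$ in B.3.

Now suppose that $g(x)$ depends only on $Vx$, where $V$ has $\bar d$ orthonormal rows. Then $y\mapsto g(Ay)$ is $\|VA\|$-Lipschitz, and
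$$\|VA\|\le\sqrt{\bar d}+\sqrt m+\sqrt{2\ell}$$
with probability at least $1-e^{-\ell}$. Add this event to the definition of a good run, which raises the failure probability in Lemma 4 to at most $\delta/2$. Use this Lipschitz constant to set the steps of the straight walks. In the local trial, apply the bound to the single column $Ae_0$. The costs become those of B.1 and B.3 with $\bar d$ in place of $d$.

For the lower bounds, use the instances of Appendix C in dimension $\bar d$ and ignore the remaining coordinates. ∎

## C Proofs of the Lower Bounds

Write $x_{T+1}=\hat x_T$, and call $x_1,\dots,x_{T+1}$ the *points* of the run. We may assume $T\ge1$.

**Lemma 5 (Speed limit).** *Run a $\delta$-safe algorithm with $g\equiv-1$ and any $f$. With probability at least $1-2\delta$, all its points have norm at most $9T$.*

*Proof.* For $j=1,\dots,n$, where $n=2(T+1)$, put $g_j(x)=-1+(\|x\|-2j)_+$. Let $\mathcal E_j$ be the event that some point has norm above $2j$ and the first such point has norm above $2j+1$.

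Until that point is chosen, the runs with $g$ and with $g_j$ have the same law. Under $g_j$, the event is a safety violation. Hence $\mathbb P(\mathcal E_j)\le\delta$ under $g$ as well.

Suppose that some point has norm above $9T\ge2n+1$. At most $n/2$ of the disjoint shells $\{2j<\|x\|\le2j+1\}$ contain a point, and $\mathcal E_j$ occurs for each of the others. By Markov's inequality, this has probability at most $2\delta$. ∎

Whenever $g\equiv-1$ below, we modify the algorithm to stay at the origin from the first time it would exceed norm $9T$. It still succeeds with probability at least $0.88$. It suffices to prove each term of a lower bound separately.

### C.1 The Term $R\sqrt{d/\log(Rd)}$

Let $g\equiv-1$. Let $F\le0$ be a smooth bump supported in the unit ball about $Re_1$, with $F(Re_1)<-\epsilon$. Choose $U$ uniformly at random, and let $u$ be its first row.

Success requires a point with $\langle u,x\rangle\ge R/2$. Until the first such point, the run agrees with the run on $f\equiv0$, which is independent of $u$. The spherical cap bound $\mathbb P(\langle u,e_1\rangle\ge s)\le e^{-ds^2/2}$ gives
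$$0.88\le(T+1)\exp\big(-dR^2/(648T^2)\big).$$
Thus $648\,T^2\log(3T)\ge dR^2$, which gives the claim. ∎

### C.2 The Accuracy Terms and Proposition 2

Let $g\equiv-1$. For small $\epsilon$, rescaling a smooth bump gives $Q\ge\max(4,c\epsilon^{-k/\nu})$ nonpositive functions of $C^\nu$ norm at most $B$, each with minimum $-2\epsilon$. We place their supports in $[R/(2\sqrt k),R/\sqrt k]^k$, at mutual distance at least $w=\epsilon^{1/\nu}$. Let $F$ be one of them, chosen uniformly. Let $U$ select a uniformly random set of $k$ coordinates, in increasing order.

A point of norm at most $9T$ has at most $s=324kT^2/R^2$ coordinates that are at least $R/(2\sqrt k)$. So a fixed point of such norm lies in the support of $f$ with probability at most
$$\rho=\min(1,s/d)^k/Q\le1/4.$$
The Kullback–Leibler divergence of the run on $f\equiv0$ from the run on $f$, averaged over $f$, is at most $2\epsilon^2T\rho$. Success requires the recommendation to lie in the support. Pinsker's and Jensen's inequalities give
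$$0.88\le\rho+\sqrt{\epsilon^2T\rho},$$
so $\epsilon^2T\rho\ge1/4$. Consequently,
$$T\ge c\,\epsilon^{-(2+k/\nu)}\qquad\text{and}\qquad T^{2k+1}\ge c\,\epsilon^{-(2+k/\nu)}d^k.$$
These instances belong to the classes of both Theorems 1 and 2.

For Proposition 2, keep the random bump and choose $U$ uniformly among matrices with orthonormal rows. Modify the certified algorithm to stay at the origin from its first uncertified step. It still succeeds with probability at least $0.88$.

In the run on $f\equiv0$, the origin and the points form a tree with $T+1$ edges, each of length at most 1. Its image under $U$ has length $\Lambda$, where $\mathbb E\Lambda\le(T+1)\sqrt{k/d}$. Traversing every edge twice shows that the image meets at most $1+2\Lambda/w$ of the supports. If it misses the chosen support, then the run on $f$ is identical and fails. Hence
$$0.88\le\frac1Q+\frac{2(T+1)\sqrt{k/d}}{wQ},$$
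and so $T\ge c\sqrt d\,\epsilon^{-(k-1)/\nu}$. ∎

### C.3 The Margin Term

Let $U$ select the first $k$ coordinates. We build a path in $\mathbb R^k$ in three parts.

- It runs straight from $0$ to $v_1=2e_1$.
- It then visits, once each and along grid edges, all points $v_1,\dots,v_n$ of the grid of spacing $3\gamma$ in $2e_1+[0,k^{-1/2}]^k$. It does so layer by layer in the first coordinate. Here $n\ge c\gamma^{-k}$.
- It continues in direction $e_1$ to a point $v_{n+1}$ with first coordinate 4.

The path lies in the ball of radius 5. Let $P_j$ be its part up to $v_j$, and put
$$G_j(z)=\min\{\|z\|-1,\ \mathrm{dist}(z,P_j)-\gamma\},\qquad\mathcal K_j=\{G_j\le0\}.$$
Each $G_j(U\,\cdot)$ satisfies Assumption 1. The true constraint is $G=G_{n+1}$. Let $F\le0$ be a smooth bump supported within $1/2$ of $v_{n+1}$, with $F(v_{n+1})<-\epsilon$. The point $v_{n+1}$ is reachable at margin $\gamma$, so for small $\gamma$ success requires $U\hat x_T\notin\mathcal K_n$.

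Fix $j\le n-1$. The path after $v_{j+1}$ is at distance at least $3\gamma$ from $P_j$, and at least 1 from the unit ball. Hence $G=G_{j+1}$ on $\mathcal K_j$. Also $|G-G_{j+1}|\le\gamma$ on $\mathcal K_{j+1}$, because both values lie in $[-\gamma,0]$ wherever they differ on that set.

Let $\sigma_j$ be the first index $s\le T+1$ with $Ux_s\notin\mathcal K_j$, or $\infty$ if there is none. Put $n_0=\lfloor1/(100\gamma^2)\rfloor$. Call $j$ *fast* if $\sigma_{j+1}<\infty$ and $\sigma_{j+1}-\sigma_j\le n_0$. Under the constraint $G_{j+1}$ this is a safety violation, so it has probability at most $0.01$.

Whether $j$ is fast is decided once the point with index $\min(\sigma_{j+1},\sigma_j+n_0,T+1)$ is chosen. Before then, at most $n_0$ observations have different means under $G$ and $G_{j+1}$, each by at most $\gamma$. By Pinsker's inequality, $j$ is fast under $G$ with probability at most $0.01+\gamma\sqrt{n_0}/2\le0.06$.

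With probability at least $0.88$, therefore, at least half of the indices are not fast. This event intersects the success event, on which $\sigma_n\le T+1$. Thus
$$T\ge\sigma_n-\sigma_1\ge n_0(n-1)/2\ge c\gamma^{-(k+2)}.$$
Together with C.1 and C.2, this proves Theorems 1(b) and 2(b). ∎

### C.4 Proof of Theorem 3(b)

Let $g\equiv-1$. For the term $d^{2/5}$ we may assume $d\ge3$. Let $H(s)=s^2/2$ for $|s|\le2$, and $H(s)=2|s|-2$ otherwise. Put $F(z)=H(z-1)$ and $f(x)=F(\langle u,x\rangle)$, with $u$ uniform on the unit sphere. Assumption 3 holds, $|F'|\le2$, and success requires $\langle u,\hat x_T\rangle\ge1/2$.

Let $\mathcal I$ be the mutual information between $u$ and the run, including the algorithm's random seed. We bound it by a Fisher information, as in Aras et al. (2019). The logarithmic Sobolev inequality on the sphere (Mueller and Weissler, 1982) states that a positive $C^1$ density $\varphi$ with respect to the uniform probability measure satisfies
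$$\int\varphi\log\varphi\le\frac1{2(d-1)}\int\varphi\,\|\nabla\log\varphi\|^2.$$

Apply this to the posterior density of $u$ and take expectations. At the true $u$, the gradient of the log-posterior is the tangential part of $\sum_{s\le T}\xi_sF'(\langle u,x_s\rangle)x_s$. This martingale sum has second moment at most $4T(9T)^2$. Hence
$$\mathcal I\le162\,T^3/(d-1).$$

For a fixed unit vector $e$, comparison with Gaussian moments gives $\mathbb E\exp(d\langle u,e\rangle^2/4)\le\sqrt2$. The Donsker–Varadhan inequality now yields
$$0.22\le\mathbb E\langle u,\hat x_T\rangle^2\le\frac{4(9T)^2}{d}\big(\mathcal I+\log\sqrt2\big)\le\frac{324\,T^2}{d}\Big(\frac{162\,T^3}{d-1}+1\Big).$$
It follows that $T\ge c_0d^{2/5}$.

For the term $\epsilon^{-2}$, let $a=\sqrt{13\epsilon}$ and
$$F_\pm(z)=\tfrac12z^2\pm\tfrac12a^2\sin(z/a).$$
Their second derivatives lie in $[1/2,3/2]$, and $F_\pm'(0)=\pm a/2$. Their minima therefore lie in $[-a^2/4,-a^2/12]$, so Assumption 3 holds and the minima are below $-\epsilon$.

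By convexity, the $\epsilon$-optimal points of $F_+$ are negative and those of $F_-$ are positive. Since $|F_+-F_-|\le a^2$ everywhere, Pinsker's inequality gives $0.8\le a^2\sqrt T/2$. Thus $T\ge c_0\epsilon^{-2}$. ∎
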